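# A Capacity Threshold for Negative Sampling in Very Large Gaussian Demand Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanier, Large and Quah (2022) estimate a logit model of demand for bundles by comparing each purchase with a small random "signal set" of alternatives, redrawn many times. We determine how far better signal sets can improve their estimator in a Gaussian instance of the model. Consumers buy $n$ distinct goods at equal prices, each good has $K$ independent $N(0,\sigma^2)$ attributes, and tastes are Gaussian with the variance that makes all goods equally popular. The numbers of goods, consumers and attributes tend to infinity, in that order. Efficiency is precision relative to maximum likelihood, averaged over all identified directions of the parameter. We consider every sampling design that treats goods symmetrically.

If signal sets have at most $\rho^{K/2}$ bundles, with $\rho<1+2\sigma^2$, efficiency is exponentially small in $K$. The bound does not depend on the number of redraws. The threshold is sharp: for any $\rho>1+2\sigma^2$, swapping one good at a time gives efficiency above $4/5$ after enough redraws. With one signal set per purchase, the best limiting efficiency is an explicit step function of $\rho$, except possibly at its jumps. It is attained by swapping a suitable number of goods at once.

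**JEL classification:** C13, C25, C55, D12

**Keywords:** demand estimation, sampling of alternatives, negative sampling, efficiency, channel capacity

## 1 Introduction

A shopper who takes nine goods from a range of several thousand chooses among more than $10^{25}$ bundles. A likelihood that sums over all of them cannot be evaluated directly. Lanier, Large and Quah (2022), henceforth LLQ, avoid the sum. They surround each purchased bundle with impostors drawn by a *signal function*, and they maximize the likelihood of the purchase conditional on the resulting *signal set*. They prove consistency. They also observe that small signal sets cost efficiency, but they do not quantify the cost.

An analyst can try to reduce this cost in three ways. She can increase the size $J$ of a signal set, change how impostors are constructed, or increase the number $I$ of sets drawn for each purchase. The last is easy, and LLQ's algorithm draws a fresh set on every pass through the data. It is natural to expect that many small sets can substitute for one large set.

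We show that this can fail badly. In a Gaussian instance of the model there is a critical set size, exponential in the number of attributes. Below it, no symmetric design and no number of redraws gives appreciable efficiency. Above it, a simple design is close to optimal.

### 1.1 The model

As in LLQ's simulations, we hold prices constant and fix the number $n$ of distinct goods in a bundle. We also take prices to be equal and quantities to be single units. As in their application, goods have $K$ latent attributes, consumers have individual tastes, and attributes and tastes are estimated jointly. Attributes are drawn independently from $N(0,\sigma^2)$. Tastes are Gaussian with a matching variance. Throughout, we write
$$\lambda=2\sigma^2 .$$
We let the number of goods and then the number of consumers grow, holding the design and $I$ fixed. We study the limiting efficiency for large $K$.

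### 1.2 The results

The critical size is $(1+\lambda)^{K/2}$. Theorem 1 shows that if $J^{2/K}$ is bounded below $1+\lambda$, every design that treats goods symmetrically has efficiency at most $e^{-\gamma K}$. The constant $\gamma>0$ depends on neither the design nor $I$.

Theorem 2 treats larger sets. Suppose $J^{2/K}$ converges to a point strictly between $1+m\lambda$ and $1+(m+1)\lambda$, where $1\le m<n$. With one signal set per purchase, the best efficiency among symmetric designs converges to
$$e_m=\frac{m(1+n\lambda)}{n(1+m\lambda)}. \tag{1}$$
It is attained by replacing $m$ goods at once. For any $I$, that design is asymptotically within a factor $5/4$ of the best. LLQ's design replaces one good. Its one-set efficiency stays at $e_1$ however far $J$ exceeds the threshold.

The threshold comes from a coding problem. A consumer's taste vector acts as a noisy measurement of the total attributes of her purchase, and the signal set acts as a codebook. The quantity $\frac12\ln(1+\lambda)$ is the capacity of a Gaussian channel whose signal is one good. Below capacity, the purchase is almost always the obvious best member of its set, and its conditional score is almost zero. The estimating equations are then driven by exponentially rare purchases. Redrawing impostors does not make those purchases more common.

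### 1.3 Related approaches

The defining property of a signal function is the uniform conditioning property of McFadden (1978). The literature on sampling of alternatives gives simulation evidence on set sizes (Nerella and Bhat, 2004) and compares protocols by likelihood divergence (Dekker and Bansal, 2021).

The closest efficiency results concern noise-contrastive estimation. Ma and Collins (2018) show that, in a fixed finite model, the variance approaches that of maximum likelihood as the number of independent negatives grows. Lee et al. (2022) prove exponential inefficiency for binary noise-contrastive estimation with moment-matched Gaussian noise. Their result leaves room for a better noise distribution, a choice studied by Chehab et al. (2022). Our lower bound covers a whole class of designs, including impostors that depend on the purchase and on each other. It also survives arbitrary redrawing and has a matching construction. We know of no earlier result with these features.

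Replacing one good is a sampled form of Besag's (1975) pseudolikelihood. Liang and Jordan (2008) study the gain from using larger blocks. Koehler et al. (2023) relate the inefficiency of local estimators to bottlenecks in the distribution. The cause here is different, since one-good swaps work well once enough of them are placed in the same set.

We borrow several tools. Capacity and the role of atypical noise in decoding errors go back to Shannon (1959), and Gallager (1973) bounds the error of independent random codes from below. The jump in estimation error of a random Gaussian code at capacity is analyzed by Merhav et al. (2010). The truncation argument in Section B.4 is that of Han and Verdú (1993) and Chatterjee and Diaconis (2018). Exponential sample requirements also arise in estimating mutual information (Song and Ermon, 2019). The main new step is Lemma 3, which handles codewords that overlap in an arbitrary pattern and leads to a variance bound uniform in $I$.

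### 1.4 Remainder of the paper

Section 2 defines the model, the designs and efficiency. Section 3 states the theorems, and Section 4 discusses their limits. Proofs are in the appendices.

## 2 A Gaussian Demand System

### 2.1 The Model Defined

Fix $n\ge2$ and $\sigma^2>0$. There are $L$ goods and $M$ consumers. A bundle $q$ is a set of $n$ goods, identified with its indicator vector. All prices are equal and LLQ's coefficient $d_3$ is zero, so the expenditure terms in utility cancel. Consumer $u$ buys $q$ with probability
$$f_u(q)\propto\exp\big(b_u'Aq-q'A'Aq\big),\qquad A=[\alpha_1,\dots,\alpha_L]\in\mathbb R^{K\times L}.$$

**Assumption 1.** The true parameters are drawn once, independently, with $\alpha_\ell\sim N(0,\sigma^2\mathrm{Id})$ and $b_u\sim N(0,2(1+n\lambda)\mathrm{Id})$.

With this taste variance, all goods are equally popular in the limit. Put
$$x_\ell=\sqrt2\,\alpha_\ell,\qquad y_u=b_u/\sqrt2,\qquad Z_q=y_u-\sum_{\ell\in q}x_\ell .$$
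Let $\phi_t$ be the $N(0,t\,\mathrm{Id})$ density on $\mathbb R^K$, and let $\phi=\phi_1$. Completing the square gives $f_u(q)\propto\phi(Z_q)$.

### 2.2 Signal Functions

A signal function assigns to each bundle $q$ a random set of bundles $S(q)$ containing $q$, such that $P(S(q)=Q)$ is the same for all $q\in Q$. It is *symmetric* if its law is unaffected by relabeling the goods. The following construction describes symmetric signal functions without reference to $L$.

**Definition 1.** A *pattern* is a nonempty finite family of $n$-element sets. The elements of these sets are called *slots*. A *design of size $J$* is a probability distribution over patterns with at most $J$ members.

To generate $S(q)$, draw a pattern and choose one of its members uniformly as the *root*. Assign the goods of $q$ to the root's slots in random order. Fill the other slots with distinct goods drawn uniformly from outside $q$.

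**Proposition 1.** *Let $L\ge nJ$. Every design of size $J$ generates a symmetric signal function. Every symmetric signal function whose sets have at most $J$ bundles is generated by such a design.*

**Definition 2.** For $1\le m\le n$, the *$m$-swap* of size $J$ uses a single pattern, whose $J$ members share $n-m$ slots and are otherwise disjoint.

Thus the $m$-swap removes $m$ random goods from the purchase and offers $J-1$ disjoint replacements for them. With unit quantities, the signal function in LLQ's Appendix A.2 is the $1$-swap.

### 2.3 Efficiency

An observation consists of a uniformly drawn consumer $u$, a purchase $c\sim f_u$, and $I$ conditionally independent draws $S_1,\dots,S_I$ of $S(c)$. LLQ's estimator maximizes, over $(A,b_1,\dots,b_M)$, the sample mean of
$$\frac1I\sum_{i=1}^I\ln\frac{f_u(c)}{\sum_{q\in S_i}f_u(q)}. \tag{2}$$

Let $s$ be the gradient of $\ln f_u(c)$ and $\hat s$ the gradient of (2), both at the true parameter. Let $\mathcal T$ and $\mathcal U$ be the spans of their coordinates in the $L^2$ space of one observation. Writing $\Pi$ for orthogonal projection, define
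$$\mathrm{Eff}_{L,M}=\frac{\operatorname{tr}(\Pi_{\mathcal T}\Pi_{\mathcal U})}{\dim\mathcal T}\in[0,1]. \tag{3}$$

To interpret (3), take identified coordinates and suppose $E[\hat ss']$ is nonsingular. The usual asymptotic variances of maximum likelihood and of LLQ's estimator are
$$V_{\rm ML}=E[ss']^{-1},\qquad V=E[\hat ss']^{-1}E[\hat s\hat s']\,E[s\hat s']^{-1}.$$
Then (3) is the average eigenvalue of $V_{\rm ML}V^{-1}$. The form (3) spares us from normalizing the unidentified part of the parameter.

### 2.4 The Large System

The limit of (3) is described by the following *Gaussian experiment*. Let $c=\{1,\dots,n\}$. Draw $x_1,\dots,x_n\sim N(0,\lambda\mathrm{Id})$ and $Z\sim N(0,\mathrm{Id})$ independently, and put $y=Z+\sum_{i\in c}x_i$. Draw a pattern and a root, and identify the root with $c$ in random order. Give each remaining slot $i$ an independent *fresh* vector $x_i\sim N(0,\lambda\mathrm{Id})$.

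For members $q$ of the pattern, define
$$Z_q=y-\sum_{i\in q}x_i,\qquad w_q=\frac{\phi(Z_q)}{\sum_{\bar q}\phi(Z_{\bar q})},\qquad \zeta_q=\mathbf 1\{1\in q\}Z_q .$$
Note that $Z_c=\zeta_c=Z$. The conditional score for the attributes of good 1, and its average over signal sets, are
$$\psi=\sum_{q\ne c}w_q(Z-\zeta_q),\qquad \bar\psi=E[\psi\mid Z,x_1,\dots,x_n].$$
Finally, set
$$H=E[\psi Z'\mid x_1],\qquad G=E[\bar\psi\bar\psi'\mid x_1],\qquad \Sigma=\tfrac1IH+\big(1-\tfrac1I\big)G .$$

A design that always returns a singleton has efficiency zero. We exclude it from now on.

**Proposition 2.** *Fix $K$, $I$ and a design. Almost surely, $H$ is symmetric positive definite and $G\preceq H$. Let*
$$\mathrm{Eff}=\frac1K\,E\operatorname{tr}(H\Sigma^{-1}H). \tag{4}$$
*Under Assumption 1, for every $\varepsilon>0$,*
$$\lim_{M\to\infty}\limsup_{L\to\infty}P\big(|\mathrm{Eff}_{L,M}-\mathrm{Eff}|>\varepsilon\big)=0 .$$

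## 3 Efficiency Bounds

The results below concern the limit $\mathrm{Eff}$ for the model of Section 2. The constants $n$ and $\lambda$ are fixed. The size $J$, the design and $I$ may depend on $K$.

### 3.1 Below Capacity

**Theorem 1.** *Let $\rho<1+\lambda$. There are $\gamma>0$ and $K_0$, depending only on $(n,\lambda,\rho)$, such that for all $K\ge K_0$, every design of size $J$ with $J^{2/K}\le\rho$, and every $I\ge1$,*
$$\mathrm{Eff}\le e^{-\gamma K}.$$

Because efficiency is an average of nonnegative eigenvalues, the loss is not confined to a few directions. In all but an exponentially small fraction of them, the variance exceeds that of maximum likelihood by an exponential factor.

Showing that one signal set carries little information would not prove the theorem, since $I$ is unrestricted. The proof shows instead that most of this information comes from an exponentially rare set of consumer–purchase pairs.

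### 3.2 Above Capacity

For $1\le m\le n$, define $e_m$ by (1) and put
$$\delta_m=\frac{\lambda(n-m)^2}{(n-1)(1+n\lambda)^2}<\frac{n\lambda}{(1+n\lambda)^2}\le\frac14 .$$

**Theorem 2.** *Fix $m$ and $\rho$, and let $K\to\infty$.*

*(a) If $m<n$ and $J^{2/K}\le\rho<1+(m+1)\lambda$, every design of size $J$ satisfies*
$$\mathrm{Eff}\le\Big[\frac1{Ie_m}+1-\frac1I\Big]^{-1}+o(1).$$

*(b) If $J^{2/K}\ge\rho>1+m\lambda$, the $m$-swap of size $J$ satisfies*
$$\mathrm{Eff}=\Big[\frac1{Ie_m}+\Big(1-\frac1I\Big)(1+\delta_m)\Big]^{-1}+o(1).$$

*The error terms are uniform in $I$, $J$ and the design.*

The two expressions agree when $I=1$. For every $I$, their ratio is at most $1+\delta_m<5/4$. Taking $m=1$ in (b) shows that Theorem 1 is sharp: above the threshold, the $1$-swap has limiting efficiency greater than $4/5$ once $I$ exceeds a constant depending on $n$ and $\lambda$.

The two theorems together give the following, where $e_0=0$ and $e_n=1$.

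**Corollary 1.** *Let $I=1$, and suppose $J^{2/K}\to\rho\in[1,\infty)$ with $\rho\notin\{1+\lambda,\dots,1+n\lambda\}$. The supremum of $\mathrm{Eff}$ over designs of size $J$ converges to $e_m$, where $m=\min\{n,\lfloor(\rho-1)/\lambda\rfloor\}$.*

### 3.3 An Illustration

LLQ's simulations use $K=16$, $n=9$ and $J=100$. They report a squared attribute norm of $0.83$ for their most common good. Taking this as typical gives $\lambda\approx0.104$ and the following values.

| Goods swapped, $m$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| Critical size $(1+m\lambda)^{K/2}$ | 2.2 | 8.7 | 28 | 79 | 196 |
| One-set efficiency $e_m$ | 0.19 | 0.49 | 0.71 | 0.87 | 1 |

These are asymptotic formulas evaluated at a modest $K$, and they are not guarantees for LLQ's data. They suggest that LLQ's sets are above capacity and would be better used by swapping several goods. Larger attribute vectors change the picture: with $\lambda=1$ and $K=100$, the first critical size is $2^{50}$.

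## 4 Concluding remarks

In this demand system, set size decides whether a symmetric design can work at all. Once sets are large enough, design and redrawing determine how well it works.

The results do not cover signal functions that use estimates of the attributes, or objectives that reweight signal sets. Those are natural places to look for a way around Theorem 1. We have also not treated price variation, variable bundle sizes or other parameter distributions. Within our model, the behavior at the jumps remains open, as does the factor $1+\delta_m$ when $I>1$.

## A Appendix: Signal Functions

*Proof of Proposition 1.* Consider one pattern $\mathcal Q$ with $v$ slots. Let $N(Q)$ count the injections from slots to goods that carry $\mathcal Q$ onto $Q$. Each such injection carries exactly one member onto a given $q\in Q$. Hence
$$P(S(q)=Q)=\frac{N(Q)\,(L-v)!}{|\mathcal Q|\;n!\,(L-n)!}.$$
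This does not depend on the choice of $q\in Q$, and it is invariant under relabeling. Both properties pass to mixtures of patterns.

Conversely, for a symmetric signal function and $q\in Q$, the probability $P(S(q)=Q)$ depends only on the isomorphism class of $Q$. Given its class, $S(q)$ is therefore uniform among the sets in that class that contain $q$. The corresponding pattern produces the same law. By symmetry the class probabilities do not depend on $q$, so they define a design. □

## B Appendix: Proofs

In the Gaussian experiment, let $\tilde c$ be a member of the pattern drawn with probabilities $(w_q)$, and put $\tilde Z=Z_{\tilde c}$. The lemmas stated below are proved in Section B.5.

**Lemma 1.** *In the Gaussian experiment:*

*(a) Given the unrooted pattern, its slot vectors and $y$, the members $c$ and $\tilde c$ are independent with law $w$. Given all of these, slot 1 is uniform in $c$.*

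*(b) Almost surely,*
$$H=E\Big[\mathbf 1\{1\notin\tilde c\}ZZ'+\tfrac12\mathbf 1\{1\in\tilde c\}(Z-\tilde Z)(Z-\tilde Z)'\,\Big|\,x_1\Big],$$
*and this matrix is positive definite.*

*(c) The vector $x_1$ is an eigenvector of $H$ and $G$, and both matrices act as scalars on its orthogonal complement.*

### B.1 Proof of Proposition 2

The proof shows that the blocks of coordinates belonging to different goods are nearly orthogonal. We use the coordinates $(x_\ell,y_u)$, which leaves $\mathcal T$ and $\mathcal U$ unchanged.

Let $T_\ell(q)=\mathbf 1\{\ell\in q\}Z_q$. The blocks of $s$ and $\hat s$ for good $\ell$ are
$$s_\ell=T_\ell(c)-E[T_\ell(c)\mid u],\qquad \hat s_\ell=\frac1I\sum_i\psi^i_\ell,\qquad \psi^i_\ell=T_\ell(c)-\sum_{q\in S_i}w^i_qT_\ell(q),$$
where the weights $w^i_q\propto\phi(Z_q)$ sum to one on $S_i$. By the signal-function property, $\psi_\ell^i=T_\ell(c)-E[T_\ell(c)\mid u,S_i]$.

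Introduce a second signal set if $I=1$, and define
$$F_\ell=E[s_\ell s_\ell'],\qquad H_\ell=E[\psi^1_\ell T_\ell(c)'],\qquad G_\ell=E[\psi^1_\ell(\psi_\ell^2)'].$$
Then $H_\ell=E[\hat s_\ell s_\ell']=E[\psi_\ell^1(\psi_\ell^1)']$. Jensen's inequality gives $0\preceq G_\ell\preceq H_\ell$. The variance of $\hat s_\ell$ is $\Sigma_\ell=H_\ell/I+(1-1/I)G_\ell$.

**Different goods.** Fix $M$ and the tastes. Let $p_u$ be the average of $\phi(Z_q)$ over all bundles. By the law of large numbers for U-statistics with bounded kernels, $p_u\to\phi_{1+n\lambda}(y_u)>0$ almost surely. Any function $\chi$ of an observation has mean
$$\frac1M\sum_u p_u^{-1}E^\circ[\phi(Z_c)\chi], \tag{5}$$
where under $E^\circ$ the bundle $c$ is uniform.

Since $w^i_q\le(\phi(Z_q)/\phi(Z_c))^{1/2}$ and $|z|\phi(z)^{1/2}$ is bounded, both $\phi(Z_c)^{1/2}T_\ell(c)$ and $\phi(Z_c)^{1/2}\psi^i_\ell$ are bounded uniformly in $L$. They vanish unless good $\ell$ appears in the observation. Under $E^\circ$, the goods that appear form an exchangeable set of bounded size. One given good appears with probability $O(L^{-1})$, and two with probability $O(L^{-2})$.

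It follows that $E[T_\ell(c)\mid u]=O(L^{-1})$. It also follows that all covariances between $(s_\ell,\hat s_\ell)$ and $(s_j,\hat s_j)$ are $O(L^{-2})$, uniformly over $\ell\ne j$.

**A single good.** The event $\ell\notin c$ contributes $O(L^{-2})$ to $G_\ell$, because $\ell$ must then be drawn into both signal sets. Up to $O(L^{-2})$, each of $F_\ell,H_\ell,G_\ell$ is therefore given by (5) restricted to $\ell\in c$, with $\chi$ equal to $Z_cZ_c'$, $\psi_\ell^1Z_c'$ or $\psi_\ell^1(\psi_\ell^2)'$ respectively. That event has $E^\circ$-probability $n/L$. Given it, the two signal sets share a good outside $c$ with probability $O(L^{-1})$.

Condition on $x_\ell$ and apply the law of large numbers for U-statistics to the other goods. Then $E^\circ[\phi(Z_c)\chi\mid\ell\in c]$ converges to the mean $\kappa(y_u,x_\ell)$ obtained by giving all other slots independent Gaussian vectors. The tastes have density $\phi_{1+n\lambda}$, so as $M\to\infty$,
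$$\frac1M\sum_u\frac{\kappa(y_u,x_\ell)}{\phi_{1+n\lambda}(y_u)}\longrightarrow\int\kappa(y,x_\ell)\,dy .$$
The integral converges absolutely, because $\chi$ is bounded by a quadratic polynomial in Gaussian vectors. It is the mean of $\chi$ in the Gaussian experiment given $x_1=x_\ell$. Thus, in probability in the iterated limit,
$$\frac Ln(F_\ell,H_\ell,G_\ell)-\big(\mathrm{Id},H(x_\ell),G(x_\ell)\big)\longrightarrow0. \tag{6}$$
In particular, $G\preceq H$. By Lemma 1(b), $H$ and $\Sigma$ are positive definite.

**Adding the blocks.** Fix $\varepsilon>0$. Retain the goods for which both $(L/n)F_\ell$ and $(L/n)\Sigma_\ell$ have least eigenvalue at least $\delta$. By (6), exchangeability and Markov's inequality, we can choose $\delta>0$ so that all but $\varepsilon L$ goods are retained with probability tending to one.

Let $B$ be the linear map into $L^2$ whose columns are the coordinates of $F_\ell^{-1/2}s_\ell$ for retained goods. Define $\hat B$ likewise from $\Sigma_\ell^{-1/2}\hat s_\ell$. The diagonal blocks of $B^*B$ are identities, and its other entries are $O(1/L)$. The nonzero eigenvalues of $BB^*$ and $B^*B$ agree, so in Frobenius norm
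$$\|BB^*-\Pi_{\operatorname{range}B}\|_F\le\|B^*B-\mathrm{Id}\|_F=O(1).$$
The kernel of $B$ also has dimension $O(1)$. The same statements hold for $\hat B$. The two projections have Frobenius norm $O(\sqrt L)$, and the off-diagonal blocks of $B^*\hat B$ have entries $O(1/L)$. Hence
$$\operatorname{tr}(\Pi_{\operatorname{range}B}\Pi_{\operatorname{range}\hat B})=\|B^*\hat B\|_F^2+O(\sqrt L)=\sum_{\ell\text{ retained}}\operatorname{tr}(F_\ell^{-1}H_\ell\Sigma_\ell^{-1}H_\ell)+O(\sqrt L).$$

Restoring the omitted goods and the taste coordinates changes the left side by at most $2K(\varepsilon L+M)$. Moreover,
$$K(1-\varepsilon)L-O(1)\le\dim\mathcal T\le K(L+M).$$
Each term of the sum lies in $[0,K]$. Divide by $\dim\mathcal T$, apply (6) and the law of large numbers over goods, and let $\varepsilon\to0$. □

**A scalar formula.** By Lemma 1(c), $H$ and $G$ have a common orthonormal eigenbasis $v_1,\dots,v_K$. Call their eigenvalues $h_j$ and $g_j$. Since $h_j=E[(v_j'\bar\psi)(v_j'Z)\mid x_1]$, Cauchy–Schwarz and $G\preceq H$ give
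$$h_j^2\le g_j\le h_j,\qquad \mathrm{Eff}=\frac1K\sum_{j=1}^KE\,\frac{h_j^2}{h_j/I+(1-1/I)g_j}. \tag{7}$$
Each ratio in (7) is at most $h_j^2/g_j\le1$.

### B.2 Proof of Theorem 1

For $R\subseteq c$, put $W_R=Z+\sum_{i\in R}x_i$. Given $\eta\in(0,1)$, define the *typical event*
$$\mathcal E=\Big\{\Big|\frac{|W_R|^2}{K(1+|R|\lambda)}-1\Big|\le\eta\ \text{ for all }R\subseteq c\Big\}.$$
It depends only on $Z,x_1,\dots,x_n$. Call $x_1$ *regular* if $|x_1|^2/(K\lambda)$ is within $\eta/2$ of one.

We use the following concentration fact.

**(C)** *Let $V=\beta x_1+V_0$, where $V_0\sim N(0,t_0\mathrm{Id})$ is independent of $x_1$. Given any regular $x_1$, $|V|^2$ is within a factor $1\pm\eta$ of $K(\beta^2\lambda+t_0)$, except with probability exponentially small in $K$ at a rate depending only on $\eta$.*

This follows from the chi-squared tail bound for $|V_0|^2$ and the Gaussian tail bound for $2\beta x_1'V_0$, whose variance is at most $2K(\beta^2\lambda+t_0)^2$. In particular, there is $\gamma_1>0$ such that, for large $K$,
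$$P(x_1\text{ is not regular})\le e^{-\gamma_1K},\qquad P(\mathcal E^c\mid x_1)\le e^{-\gamma_1K}\ \text{ for regular }x_1. \tag{8}$$

In the next two lemmas, the pattern, root and labels are fixed. The member $q$ differs from $c$, and $k=|c\setminus q|$.

**Lemma 2.** *On $\mathcal E$, for $i=0,1$,*
$$E\big[w_q|Z_q|^i\mid Z,x_1,\dots,x_n\big]\le(2K)^{i/2}(1+k\lambda)^{-K/2}e^{\eta K}.$$

**Lemma 3.** *Suppose $J^{2/K}\le\rho<1+\lambda$. Put $a=\lambda/(1+\lambda)$, choose $\tau\in(0,a/2]$ with $\rho e^{2\tau}\le1+\lambda$, and set $\eta=a\tau/40$. For $K$ large in terms of $(n,\lambda,\tau)$, every regular $x_1$ and every unit vector $v$ satisfy*
$$E\big[w_q\,(v'(Z-\zeta_q))^2\mid x_1\big]\ge(1+k\lambda)^{-K/2}e^{2\eta K}.$$

*Proof of Theorem 1.* Take $\eta$ from Lemma 3. Fix a regular $x_1$ and a common unit eigenvector $v$ of $H$ and $G$, with eigenvalues $h$ and $g$. Put
$$\Lambda=E\sum_{q\ne c}(1+|c\setminus q|\lambda)^{-K/2},$$
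where the expectation is over the pattern and root. Lemmas 1(b) and 3 give
$$h\ge\tfrac12E\Big[\sum_{q\ne c}w_q(v'(Z-\zeta_q))^2\,\Big|\,x_1\Big]\ge\tfrac12\Lambda e^{2\eta K}.$$
On $\mathcal E$ we have $|Z|^2\le2K$. Lemma 2 therefore gives
$$E[(v'\psi)(v'Z)\mathbf 1_{\mathcal E}\mid x_1]\le E\Big[\mathbf 1_{\mathcal E}\sum_{q\ne c}w_q|Z|(|Z|+|Z_q|)\,\Big|\,x_1\Big]\le4K\Lambda e^{\eta K}.$$
The same factor $\Lambda$ appears in both bounds. For large $K$, uniformly over designs, the typical event thus accounts for at most half of $h=E[(v'\psi)(v'Z)\mid x_1]$.

Since $\mathcal E$ does not depend on the signal set, we may replace $\psi$ by $\bar\psi$ in the remainder. Two applications of Cauchy–Schwarz, with $E(v'Z)^4=3$, give
$$h\le2E[(v'\bar\psi)(v'Z)\mathbf 1_{\mathcal E^c}\mid x_1]\le2\sqrt g\,\big(3P(\mathcal E^c\mid x_1)\big)^{1/4}.$$
By (8), $h^2/g\le7e^{-\gamma_1K/2}$. Formula (7) now yields
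$$\mathrm{Eff}\le7e^{-\gamma_1K/2}+e^{-\gamma_1K}$$
for every $I$. □

### B.3 Proof of Theorem 2(a)

Consider any sequence of admissible designs, and let $k=|c\setminus\tilde c|$. For a sufficiently small fixed $\eta$, Lemma 2 gives
$$P(k>m)\le P(\mathcal E^c)+J(1+(m+1)\lambda)^{-K/2}e^{\eta K}\longrightarrow0. \tag{9}$$

We claim that
$$\frac{Z'\tilde Z}K-\frac1{1+k\lambda}\longrightarrow0\quad\text{in probability}. \tag{10}$$
Let $W=W_{c\setminus\tilde c}=y-\sum_{i\in c\cap\tilde c}x_i$. The Gram matrix of $Z,x_1,\dots,x_n$, divided by $K$, converges to $\operatorname{diag}(1,\lambda,\dots,\lambda)$. Whichever subset $c\setminus\tilde c$ is selected, we therefore have
$$Z'W=K+o_P(K),\qquad |W|^2=K(1+k\lambda)+o_P(K).$$
The vector $W$ is symmetric in $c$ and $\tilde c$, so Lemma 1(a) gives $\tilde Z'W=K+o_P(K)$ as well. The components of $Z$ and $\tilde Z$ along $W$ thus have inner product $K/(1+k\lambda)+o_P(K)$.

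It remains to treat the orthogonal components. If $k=0$, they vanish. For each nonempty $R\subseteq c$ that occurs, draw $q_R$ from the class $\{q:c\setminus q=R\}$ with probabilities proportional to $\phi(Z_q)$. We can generate $\tilde c$ by then choosing either $c$ or one of the $q_R$, according to the total weight of each class.

Condition on the rooted pattern and on $Z,x_1,\dots,x_n$. Apply an orthogonal map that fixes $W_R$ to all fresh vectors. This preserves their law and the relative weights within class $R$, and it applies the same map to every $Z_q$ in the class. The component of $Z_{q_R}$ orthogonal to $W_R$ therefore has a uniformly distributed direction. Its cosine with the corresponding component of $Z$ has mean square $1/(K-1)$. There are at most $2^n$ classes, so all these cosines tend to zero together. Since $|Z|$ and $|\tilde Z|$ are $O_P(\sqrt K)$, (10) follows.

The variables $Z'\tilde Z/K$ are bounded in $L^2$, because $\tilde Z$ has the same law as $Z$. By Lemma 1(a), slot 1 belongs to $\tilde c$ with conditional probability $1-k/n$. Also, $e_k=1-(1-k/n)/(1+k\lambda)$ increases in $k$. By (9) and (10),
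$$\frac{E\operatorname{tr}H}{K}=1-E\Big[\Big(1-\frac kn\Big)\frac{Z'\tilde Z}K\Big]=E[e_k]+o(1)\le e_m+o(1).$$

Finally, $g_j\ge h_j^2$ bounds each ratio in (7) by $\Phi_I(h_j)$, where $\Phi_I(h)=Ih/(1+(I-1)h)$. This function is increasing and concave, so $\mathrm{Eff}\le\Phi_I(e_m+o(1))$. Its slope to the right of $e_m$ is at most $1/e_m$, which makes the error uniform in $I$. □

### B.4 Proof of Theorem 2(b)

The $m$-swap removes a uniformly random $m$-subset $R$ of $c$. Fix $R$, write $W=W_R$, and define
$$r_q=\frac{\phi(Z_q)}{\phi_{1+m\lambda}(W)},\qquad \bar r=\frac1J\sum_qr_q,\qquad \xi_q=Z_q-\frac W{1+m\lambda},\qquad\Delta=\sum_qw_q\xi_q .$$
We first show that $\Delta$ and $w_c$ are negligible.

Let $P_0$ be the law under which $W\sim N(0,(1+m\lambda)\mathrm{Id})$ and the $J$ vectors $W-Z_q\sim N(0,m\lambda\mathrm{Id})$ are all independent. The true law has density $r_c$ with respect to $P_0$. For functions symmetric in the $J$ members, we may use the density $\bar r$ instead. Note that
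$$w_q=\frac{r_q}{J\bar r},\qquad E_0[r_q\xi_q\mid W]=E[\xi_c\mid W]=0,\qquad E|\xi_c|^2\le K.$$

Choose $\rho_1\in(1+m\lambda,\rho)$ and put $T=\rho_1^{K/2}$. Since $(2/K)\ln r_c\to\ln(1+m\lambda)$ in probability, $P(r_c>T)\to0$. Split each $r_q\xi_q$ according to whether $r_q\le T$, and center both parts given $W$. Bound the first parts by their variance and the second parts by the triangle inequality. This gives
$$E|\Delta|=E_0\Big|\frac1J\sum_qr_q\xi_q\Big|\le\sqrt{TK/J}+2\sqrt{K\,P(r_c>T)}=o(\sqrt K).$$
By Jensen's inequality, $E|\Delta|^4\le E\sum_qw_q|\xi_q|^4=E|\xi_c|^4=O(K^2)$. Hölder's inequality then gives $E|\Delta|^2=o(K)$. Similarly,
$$Ew_c\le P(r_c>T)+E\frac{T}{J\bar r}=P(r_c>T)+\frac TJ\longrightarrow0 .$$

If $1\in R$, then $\psi=(1-w_c)Z$. Otherwise, $\psi=\xi_c-\Delta$. Up to an error of $L^2$ norm $o(\sqrt K)$, it follows that
$$\psi=Z-\mathbf 1\{1\notin R\}\frac{W_R}{1+m\lambda}.$$
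Averaging over $R$ gives, with the same accuracy,
$$\bar\psi=e_mZ-(1-e_m)\frac m{n-1}\sum_{i=2}^nx_i .$$
The right side is independent of $x_1$. Its covariance with $Z$ is $e_m\mathrm{Id}$. Its variance is $e_m^2(1+\delta_m)\mathrm{Id}$, because $m(1-e_m)/e_m=(n-m)/(1+n\lambda)$.

By Lemma 1(c), $H$ and $G$ act as scalars on the orthogonal complement of $x_1$. Taking traces on that space shows that these scalars converge in $L^1$ to $e_m$ and $e_m^2(1+\delta_m)$. The remaining direction contributes at most $1/K$ to (7). Both limits are positive, and the ratios in (7) lie in $[0,1]$. Substituting into (7) proves the formula, uniformly in $I$. □

### B.5 Proofs of the lemmas

*Proof of Lemma 1.* The joint density of the pattern, root, slot vectors and $y$ depends on the root only through $\phi(Z_c)$. The order of the root's slots is independent of everything else. This proves (a).

For (b), start from $H=E[(Z-\zeta_{\tilde c})Z'\mid x_1]$. The event $1\notin\tilde c$ gives the first term. For any bounded function $\chi$, part (a) gives
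$$E\big[\chi(x_1)\mathbf 1\{1\in\tilde c\}(Z-\tilde Z)Z'\big]=\frac1nE\sum_{i\in c\cap\tilde c}\chi(x_i)(Z-\tilde Z)Z'.$$
Interchanging $c$ and $\tilde c$ and averaging replaces $(Z-\tilde Z)Z'$ by $\frac12(Z-\tilde Z)(Z-\tilde Z)'$. This gives the second term. For $q\ne c$ and $v\ne0$, we have $w_q>0$ and $v'(Z-\zeta_q)\neq0$ almost surely given $x_1$. Hence $H$ is positive definite.

For (c), rotating all vectors together preserves the experiment. So $H$ and $G$ commute with every orthogonal map that fixes $x_1$. □

*Proof of Lemma 2.* Write $W=W_{c\setminus q}$. Conditionally on $Z,x_1,\dots,x_n$, we have $Z_q\sim N(W,k\lambda\mathrm{Id})$. On $\mathcal E$, the conditional mean of $\phi(Z_q)/\phi(Z)$ is therefore
$$\frac{\phi_{1+k\lambda}(W)}{\phi(Z)}=(1+k\lambda)^{-K/2}\exp\Big(\frac{|Z|^2}2-\frac{|W|^2}{2(1+k\lambda)}\Big)\le(1+k\lambda)^{-K/2}e^{\eta K}.$$
After weighting its law by $\phi(Z_q)$, the vector $Z_q$ is Gaussian with mean $W/(1+k\lambda)$ and variance $\frac{k\lambda}{1+k\lambda}\mathrm{Id}$. Its mean squared norm is then at most $2K$. Both bounds follow from $w_q\le\phi(Z_q)/\phi(Z)$. □

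*Proof of Lemma 3.* We study outcomes on which the noise is slightly too large and $q$ fits about as well as $c$. Put $t=1+\tau$, $R=c\setminus q$, $N=q\setminus c$ and $W=W_R$.

**Step 1: a change of measure.** Define a law $\nu$ for $Z$ and $(x_i)_{i\in c\cup q}$ as follows. Draw $Z\sim N(0,t\,\mathrm{Id})$, and draw $(x_i)_{i\in c}$ independently as before. Given these, let $(x_i)_{i\in N}$ have density $\phi_t(Z_q)/\phi_{t+k\lambda}(W)$ relative to its original law. Then
$$\frac{dP}{d\nu}=\frac{\phi(Z)}{\phi_t(Z)}\cdot\frac{\phi_{t+k\lambda}(W)}{\phi_t(Z_q)}. \tag{11}$$
The law of $x_1$ is unchanged, so (11) also holds conditionally on $x_1$.

Under $\nu$, all these vectors are jointly centered Gaussian, with $K$ independent and identically distributed coordinates. Given $W$, the families $(x_i)_{i\in R}$ and $(x_i)_{i\in N}$ are independent copies of each other. In each coordinate:

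- $W$ has variance $t+k\lambda$, and every $x_i$ has variance $\lambda$.
- $W$ has covariance $\lambda$ with $x_i$ for each $i\in R\cup N$.
- $x_i$ and $x_j$ have covariance $\lambda^2/(t+k\lambda)$ for $i\in R$ and $j\in N$.
- All other covariances among $W$ and the $x_i$ vanish.

For $O\subseteq c\cup q$ with $|O|=n-j$ and $j\ge0$, put $V_O=y-\sum_{i\in O}x_i$. Let
$$k_0=|(c\cap q)\setminus O|,\qquad k_1=|O\cap R|,\qquad k_2=|O\cap N|,$$
so that $j=k+k_0-k_1-k_2$. We have
$$V_O=W+\sum_{i\in(c\cap q)\setminus O}x_i-\sum_{i\in O\cap(R\cup N)}x_i .$$
Its variance in each coordinate under $\nu$ is therefore
$$t_O=t+j\lambda+\frac{2k_1k_2\lambda^2}{t+k\lambda}\ge t+j\lambda. \tag{12}$$
In particular, $V_c=Z$ and $V_q=Z_q$ have variance $t$, and $V_{c\cap q}=W$ has variance $t+k\lambda$.

**Step 2: a likely event.** Let $\mathcal A$ be the event that every $|V_O|^2$ is within a factor $1\pm\eta$ of $Kt_O$, and that $(v'(Z-\zeta_q))^2\ge a/4$. By (C), the first requirement has $\nu$-probability tending to one, uniformly over regular $x_1$.

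Given $x_1$, the variable $v'(Z-\zeta_q)$ is Gaussian with variance at least $a$. Indeed, if $1\notin q$, its variance is $t$. If $1\in q$, its variance given $Z,x_1,\dots,x_n$ is already $tk\lambda/(t+k\lambda)\ge a$. The second requirement thus fails with probability at most $1/\sqrt{2\pi}<0.4$. Hence $\nu(\mathcal A\mid x_1)\ge1/2$ for large $K$.

**Step 3: the density ratio.** On $\mathcal A$, (11) gives
$$\frac2K\ln\frac{dP}{d\nu}\ge2\ln t-\tau-\ln(t+k\lambda)-3\eta .$$
Now $2\ln t\ge2\tau-\tau^2$, and $\ln(t+k\lambda)\le\ln(1+k\lambda)+\tau/(1+\lambda)$. The right side is therefore at least
$$-\ln(1+k\lambda)+\tau(a-\tau)-3\eta.$$
Since $\tau(a-\tau)\ge20\eta$, we obtain
$$\frac{dP}{d\nu}\ge(1+k\lambda)^{-K/2}e^{8\eta K}\quad\text{on }\mathcal A. \tag{13}$$

**Step 4: the other members.** Condition on an outcome in $\mathcal A$. The vectors outside $c\cup q$ remain independent Gaussians. For any member $\bar q$, let $O=\bar q\cap(c\cup q)$ and $j=n-|O|$.

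If $j=0$, then (12) gives $\phi(Z_{\bar q})/\phi(Z_q)\le e^{t\eta K}\le e^{2\eta K}$. There are at most $4^n$ such members.

If $j\ge1$, then by (12) the conditional mean of the same ratio is
$$\frac{\phi_{1+j\lambda}(V_O)}{\phi(Z_q)}\le(1+\lambda)^{-K/2}\exp\Big(\frac K2\big[t(1+\eta)-(1-\eta)\big]\Big)\le(1+\lambda)^{-K/2}e^{\tau K}\le\frac1J .$$

Summing over members shows that the conditional mean of $1/w_q$ is at most $1+4^ne^{2\eta K}$. This step needs no independence among the members. By Jensen's inequality, the conditional mean of $w_q$ is at least $(1+4^ne^{2\eta K})^{-1}$.

Combining this bound with Step 2 and (13),
$$E\big[w_q(v'(Z-\zeta_q))^2\mid x_1\big]\ge\frac a8\cdot\frac{(1+k\lambda)^{-K/2}e^{8\eta K}}{1+4^ne^{2\eta K}}.$$
For large $K$, this exceeds $(1+k\lambda)^{-K/2}e^{2\eta K}$. □
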